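# Gaussian Versus Rademacher Averages: A Phase Transition at $p=1$ in Glivenko–Cantelli Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far apart the Gaussian and Rademacher averages of the subclasses of a bounded class $F$ can be on $n$ points. For every $F$ the answer is $n^{-1/2}\sup_\varepsilon \varepsilon\min\{n,\mathrm{fat}_\varepsilon(F)\}$, up to logarithmic factors and an additive $n^{-1/2}$. If $\mathrm{fat}_\varepsilon(F)$ is of order $\varepsilon^{-p}$, the difference is thus of order $n^{1/2-1/p}$, up to logarithms, for all $p>1$. Each average has a phase transition at $p=2$, while their difference has one at $p=1$. The upper bound rests on a new inequality for exchangeable pairs with values in a set of small entropy.**

***Index Terms*—Exchangeable pairs, fat-shattering dimension, Gaussian averages, Rademacher averages.**

## I. Introduction

The size of a Glivenko–Cantelli class is commonly measured by one of two averages. Let $F$ be a class of functions from $\Omega$ into $[-1,1]$, and let $\mu_n$ be the empirical measure of a sample $\omega_1,\dots,\omega_n$, in which repetitions are allowed. Put

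$$\ell(F/\mu_n)=\frac1{\sqrt n}\,\mathbb E\sup_{f\in F}\Big|\sum_{i=1}^n g_if(\omega_i)\Big|,\qquad R(F/\mu_n)=\frac1{\sqrt n}\,\mathbb E\sup_{f\in F}\Big|\sum_{i=1}^n r_if(\omega_i)\Big|,$$

where $(g_i)$ are independent standard Gaussian variables and $(r_i)$ are independent symmetric signs.

Mendelson [11] showed that if $\mathrm{fat}_\varepsilon(F)$ is of order $\varepsilon^{-p}$, the worst-case averages grow like $n^{1/2-1/p}$ for $p>2$ and stay bounded for $p<2$. Sharper entropy and chaining estimates followed in [12], [13]. His parameter $\mathrm{rav}_\varepsilon(F)$, which records the growth of $R$, therefore recovers $p$ only when $p>2$.

In that work the two averages are used almost interchangeably. Our question is what their *difference* measures. Define

$$D_n(F)=\sup_{\mu_n}\ \sup_{\emptyset\ne G\subset F}\big|\ell(G/\mu_n)-R(G/\mu_n)\big|,\qquad \Gamma_n(F)=1+\sup_{\varepsilon>0}\ \varepsilon\min\{n,\mathrm{fat}_\varepsilon(F)\}.$$

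Subclasses are included so that $D_n$, like the other parameters, is monotone in $F$.

**Theorem 1.1:** There are absolute constants $c,C>0$ such that for every nonempty class $F$ of functions into $[-1,1]$ and every $n$,

$$\frac{c\,\Gamma_n(F)}{\log^2(en)}\ \le\ 1+\sqrt n\,D_n(F)\ \le\ C\,\Gamma_n(F)\log^C(en).$$

No convexity or regular growth is assumed. For polynomial classes, the theorem says that the rate $n^{1/2-1/p}$ persists below $p=2$, where it becomes the rate at which the two averages approach each other.

The closest earlier estimate is Talagrand's [17]. For a finite class it gives $|\ell-R|\le Cn^{-1/4}(\log (2|F|))^{3/4}$. Sharma [16] refined its dependence on the norms of the functions, and Chernozhukov, Chetverikov, and Kato [4] developed related approximations for suprema of empirical processes. Recently the rate $n^{-1/2}$, up to logarithmic factors, was reached in the high-dimensional central limit theorem for rectangles with arbitrary correlations [5], [10].

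Such bounds are applied to an infinite class through a single net, which loses a power of $n$. Indeed, let $1\le p<2$. An $\varepsilon$-net has log-cardinality about $\varepsilon^{-p}$, and passing to it costs about $\varepsilon^{1-p/2}$. Talagrand's estimate then yields $n^{-(2-p)/(8+2p)}$. Even a finite-class bound of $n^{-1/2}\log|F|$ would yield only $n^{-(2-p)/(4+2p)}$. Theorem 1.1 gives $n^{-(2-p)/(2p)}$. At $p=1$ these three rates are $n^{-1/10}$, $n^{-1/6}$, and $n^{-1/2}$. A coupling of the two processes cannot give our rate either (Remark 5.2).

In Section III we prove the main tool, an estimate on the squared drift of an exchangeable pair. In Section IV we express the cost of replacing Gaussian variables by signs as an integral of such squared drifts, and we prove both halves of Theorem 1.1. Section V describes the phase transition and an analog of $\mathrm{rav}_\varepsilon$ which recovers every exponent $p>1$.

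## II. Preliminaries

The letters $c,C$ denote positive absolute constants. We write $A\lesssim B$ if $A\le CB\log^C(en)$, so this notation hides powers of $\log n$.

A finite set $S\subset\Omega$ is *$\varepsilon$-shattered* by $F$ if there is $s:S\to\mathbb R$ such that for each $J\subset S$, some $f\in F$ satisfies $f\ge s+\varepsilon$ on $J$ and $f\le s-\varepsilon$ on $S\setminus J$. The supremum of the sizes of such sets is $\mathrm{fat}_\varepsilon(F)$.

For $T\subset\mathbb R^n$, let $N(\varepsilon,T)$ be the least number of closed $\ell_\infty^n$ balls of radius $\varepsilon$ which cover $T$.

**Theorem 2.1 [1]:** Regard $T\subset[-1,1]^n$ as a class of functions on $\{1,\dots,n\}$. For $0<\varepsilon\le1$,
$$\log N(\varepsilon,T)\le C\big(1+\mathrm{fat}_{c\varepsilon}(T)\big)\log^2(en/\varepsilon).$$

**Definition 2.2:** Let $\Gamma\ge1$. A nonempty finite set $T\subset[-1,1]^n$ is *$\Gamma$-small* if $\log N(\varepsilon,T)\le\Gamma/\varepsilon$ for all $0<\varepsilon\le1$.

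We write $H$, $I$, and $\mathrm{KL}$ for entropy, mutual information, and relative entropy, in natural units. A *randomized function* of $A$ is a function of $A$ and of fresh independent randomness. If $U_1,\dots,U_k$ are randomized functions of $A$ with independent randomness and $Y$ is a function of $A$, the chain rule gives

$$I(A;Y,U_1,\dots,U_k)\le H(Y)+\sum_j I(A;U_j\mid Y).\tag{2.1}$$

A random vector $\xi\in\mathbb R^n$ is *$s$-subgaussian* if $\mathbb Ee^{\langle\theta,\xi\rangle}\le e^{s^2\|\theta\|_2^2/2}$ for all $\theta$. This implies $\mathbb E\|\xi\|_2^2\le ns^2$. The next lemma is a form of an inequality of Russo and Zou [15].

**Lemma 2.3:** If $\xi$ is $s$-subgaussian, then for every square-integrable random vector $V$,
$$|\mathbb E\langle\xi,V\rangle|\le s\big(2I(\xi;V)\,\mathbb E\|V\|_2^2\big)^{1/2}.$$

*Proof:* Under the product of the marginal laws, the exponential of $\lambda\langle\xi,V\rangle-\lambda^2s^2\|V\|_2^2/2$ has mean at most $1$. By the variational formula for relative entropy, the mean of this expression under the joint law is at most $I(\xi;V)$. Optimize over $\lambda\in\mathbb R$. □

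We need two further known results.

**Theorem 2.4 [7]:** If $v$ is a finitely valued random vector and $Z$ is an independent standard Gaussian vector, then
$$I(v;v+\sigma Z)=\int_\sigma^\infty\mathbb E\big\|v-\mathbb E[v\mid v+\tau Z]\big\|_2^2\,\frac{d\tau}{\tau^3}.$$

**Theorem 2.5 (mean central limit theorem; see [6]):** If $z\in\mathbb R^n\setminus\{0\}$ and $f:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then
$$|\mathbb Ef(\langle z,r\rangle)-\mathbb Ef(\langle z,g\rangle)|\le C\|z\|_3^3/\|z\|_2^2\le C\|z\|_\infty .$$

## III. A Quadratic Estimate for Exchangeable Pairs

This section is devoted to the following result. Recall that $(X,X')$ is *exchangeable* if it has the law of $(X',X)$.

**Theorem 3.1:** Let $(X,X')$ be an exchangeable pair of random points of a $\Gamma$-small set $T$. Let $A$ be a finitely valued random variable which determines $X$, and put $u=\mathbb E[X-X'\mid A]$. Assume that $u$ is $s$-subgaussian for some $s\ge1/n$. Then every $1$-subgaussian vector $M$ which is a function of $A$ satisfies
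$$\Big|\mathbb E\sum_{i=1}^nM_iu_i^2\Big|\lesssim s\Gamma .$$

The difficulty is that $u$ is a conditional mean. It is only known to lie in the convex hull of $T-T$, whose entropy can be far larger than that of $T$. We use exchangeability to show that $u$ nevertheless has short approximate descriptions.

### A. Describing a Conditional Mean

The first part of the next lemma is the multiplicative-weights covering argument of Zhang [18]. The second is an information-theoretic form of Sudakov's minoration; see [9] for related results.

**Lemma 3.2:** Let $A$ and $V\in\mathbb R^n$ be finitely valued, let $Y$ be a function of $A$, and put $h=I(V;A\mid Y)$ and $v=\mathbb E[V\mid A]$.

1) If $\|V\|_\infty\le B$ and $\varepsilon>0$, there is a function $\tilde v$ of $A$ with $\|v-\tilde v\|_\infty\le\varepsilon$ and
$$I(A;\tilde v\mid Y)\le(1+2B^2h/\varepsilon^2)\log(2n+1).$$

2) If $\rho>0$, there is a randomized function $\tilde v$ of $A$ with $\mathbb E\|v-\tilde v\|_2^2\le\rho^2$ and
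$$I(A;\tilde v\mid Y)\le2h\,\mathbb E\|V\|_2^2/\rho^2.$$

*Proof:* 1) Let $\nu$ and $\nu_0$ be the conditional laws of $V$ given $A$ and given $Y$. Then $\mathbb E\,\mathrm{KL}(\nu\|\nu_0)=h$.

Suppose that $\nu_j$ has been constructed, with mean $m_j$. If $\sigma(v-m_j)_i>\varepsilon$ for some coordinate $i$ and sign $\sigma$, take the first such pair and let $\nu_{j+1}(x)$ be proportional to $\nu_j(x)e^{\sigma\varepsilon x_i/B^2}$. By Hoeffding's lemma,
$$\mathrm{KL}(\nu\|\nu_{j+1})\le \mathrm{KL}(\nu\|\nu_j)-\varepsilon^2/(2B^2).$$
The procedure therefore stops, after at most $2B^2h/\varepsilon^2$ steps on average. Let $\tilde v$ be the last mean. Given $Y$, it is determined by a word in the $2n$ letters $(i,\sigma)$ followed by a stop symbol. This bounds $H(\tilde v\mid Y)$ as required.

2) Put $W=(2h\,\mathbb E\|V\|_2^2)^{1/2}$. If $W=0$, then $v$ is a function of $Y$ and we take $\tilde v=v$. Otherwise let $U=v+\sigma Z$, with $Z$ an independent standard Gaussian vector, and put $m(\sigma)=\mathbb E\|v-\mathbb E[v\mid U,Y]\|_2^2$.

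Draw $A'$ from the conditional law of $A$ given $(U,Y)$. Let $v'$ be the corresponding value of $v$, and put $Z'=(U-v')/\sigma$. The triple $(A',U,Y)$ has the law of $(A,U,Y)$, so $Z'$ is standard Gaussian and independent of $Y$. It is also a randomized function of $A$. Hence
$$I(Z';V)\le I(Z';V\mid Y)\le h$$
and
$$\mathbb E\langle Z',V\rangle=\mathbb E\langle Z',v\rangle=\sigma^{-1}\mathbb E\langle v-v',v\rangle=m(\sigma)/\sigma .$$
Lemma 2.3 gives $m(\sigma)\le\sigma W$ for every $\sigma>0$. Applying Theorem 2.4 conditionally on $Y$, we get $I(A;U\mid Y)=I(v;U\mid Y)\le W/\sigma$. Take $\sigma=\rho^2/W$ and $\tilde v=\mathbb E[v\mid U,Y]$. □

### B. Decomposing the Drift

We now split $u$ into conditional means to which Lemma 3.2 applies at low cost. The use of resolvents of a reversible chain is in the spirit of Kipnis and Varadhan [8]. The telescoping of entropy in Step 2 is familiar from the study of harmonic functions, as in [2].

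**Lemma 3.3:** In the setting of Theorem 3.1, let $a=2^{-K}\in[1/(4n),1/2]$, with $K$ an integer, and put $L=\Gamma/a$. There are a vector-valued function $Y$ of $X$ with $H(Y)\le2L$ and finitely valued random vectors $V_1,\dots,V_J$, with $J\lesssim1$, such that
$$\Big\|u-Y-\sum_{j=1}^J\mathbb E[V_j\mid A]\Big\|_\infty\le\frac a{4n}.$$
Moreover, each $V=V_j$ satisfies one of the conditions

$$\text{(a)}\quad I(V;A\mid Y)\max\|V\|_\infty^2\lesssim a^2L,\qquad\qquad\text{(b)}\quad I(V;A\mid Y)\,\mathbb E\|V\|_2^2\lesssim s^2L^2 .$$

*Proof: Step 1: Fine scales.* By intersecting the partitions obtained from minimal covers of $T$, we find nested partitions $\mathcal P_0=\{T\},\mathcal P_1,\dots$ such that $\log|\mathcal P_k|\le2^{k+1}\Gamma$ and the cells of $\mathcal P_k$ have $\ell_\infty$ diameter at most $2^{1-k}$. Choose a point in each cell. Let $X_k$ and $X_k'$ be the chosen points of the $\mathcal P_k$-cells of $X$ and $X'$. Put $Y=X_K$ and $Y'=X'_K$, so that $H(Y)\le 2L$.

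Let $K'$ be the least integer with $2^{2-K'}\le a/(4n)$. Up to an error of at most $a/(4n)$ in each coordinate, $X-X'$ is the sum of $Y-Y'$ and the vectors
$$(X_k-X_{k-1})-(X'_k-X'_{k-1}),\qquad K<k\le K'.$$
The $k$th vector is bounded by $2^{3-k}$ and has entropy at most $2^{k+2}\Gamma$. Since $2^{-k}\Gamma\le a^2L$, it satisfies (a). It remains to decompose $\mathbb E[Y'\mid A]$.

*Step 2: An auxiliary chain.* Let $\pi$ be the law of $Y$ and $S$ its support. We write $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the inner product and norm of $L_2(\pi)$, also for $\mathbb R^n$-valued functions.

The kernel $P_0(y,y')=\Pr\{Y'=y'\mid Y=y\}$ is reversible by exchangeability. Let $E_k$ be the conditional expectation on $L_2(\pi)$ with respect to $\mathcal P_k$. Put
$$w_k=(2^ka)^2,\qquad \Lambda=\tfrac12(\mathrm{Id}-P_0)+\sum_{k=0}^{K-1}w_k(\mathrm{Id}-E_k).$$
Since $\sum_{k<K}w_k\le1/3$, the operator $P=\mathrm{Id}-\Lambda$ is a reversible Markov kernel, and $P\ge P_0/2$ entrywise. For $m\ge0$, the resolvent
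$$Q_m=(\mathrm{Id}+m\Lambda)^{-1}=\sum_{j\ge0}q_jP^j,\qquad q_j=\frac{m^j}{(m+1)^{j+1}}\le\frac1{m+1},$$
is also a reversible Markov kernel.

Let $f:S\to\mathbb R^n$ be constant on the cells of $\mathcal P_k$, where $k\le K$. Draw $Y^*$ from $Q_m(Y',\cdot)$ using fresh randomness, and put $V=f(Y^*)$. Then $Y^*$ has law $\pi$ and $\mathbb E[V\mid A]=\mathbb E[Q_mf(Y')\mid A]$. We claim that

$$I(V;A\mid Y)\le\frac{2^{k+2}\Gamma}{m+1}.\tag{3.1}$$

Let $\nu_j(y)$ be the law of the $\mathcal P_k$-cell of a point drawn from $P^j(y,\cdot)$, and put $H_j=\sum_y\pi(y)H(\nu_j(y))$. Since $\nu_{j+1}=P\nu_j$,
$$\sum_{y,y'}\pi(y)P(y,y')\,\mathrm{KL}\big(\nu_j(y')\,\|\,\nu_{j+1}(y)\big)=H_{j+1}-H_j\ge0.$$
Let $\mathcal C$ be the $\mathcal P_k$-cell of $Y^*$. By data processing, joint convexity of relative entropy, and $P_0\le2P$,
$$\begin{aligned}I(V;A\mid Y)\le I(\mathcal C;Y'\mid Y)&\le\mathbb E\,\mathrm{KL}\Big(\sum_jq_j\nu_j(Y')\,\Big\|\,\sum_jq_j\nu_{j+1}(Y)\Big)\\&\le2\sum_jq_j(H_{j+1}-H_j)\le\frac{2\log|\mathcal P_k|}{m+1}.\end{aligned}$$
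This proves (3.1).

*Step 3: Time scales.* Let $\iota:S\to\mathbb R^n$ be the inclusion map. Put $m_*=a^{-2}$ and $\psi_m=mQ_m\Lambda\iota$. The resolvent identity gives
$$\iota=Q_0\psi_1+\frac12\sum_{m=2,4,8,\dots,m_*}Q_{m/2}\psi_m+Q_{m_*}\iota .$$
Evaluate at $Y'$ and take conditional expectations given $A$. By (3.1) with $k=K$, the last term yields a vector satisfying (a).

For the other terms, (3.1) shows that it suffices to write each $\psi_m$ as a sum of $\lesssim1$ functions $f$, each constant on the cells of some $\mathcal P_k$ and satisfying one of

$$\text{(a}'\text{)}\quad 2^k\Gamma\max\|f\|_\infty^2\lesssim ma^2L,\qquad\qquad\text{(b}'\text{)}\quad2^k\Gamma\|f\|_\pi^2\lesssim ms^2L^2 .$$

We have $\Lambda\iota=d+\hat d$, where $d(Y)=\frac12\mathbb E[u\mid Y]$ and
$$\hat d(Y)=\tfrac12\mathbb E\big[(Y-X)-(Y'-X')\mid Y\big]+\sum_{k<K}w_k(\iota-E_k\iota)(Y).$$
We treat $mQ_md$ and $mQ_m\hat d$ separately.

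*Step 4: The term $mQ_md$.* For $1\le k\le K$, let $\Delta_k=E_k-E_{k-1}$. These orthogonal projections sum to the identity on functions of mean zero, which include $d$ and $Q_md$.

Lemma 2.3, applied to $u$ and $\mathbb E[u\mid X_k]$, gives $\mathbb E\|\mathbb E[u\mid X_k]\|_2^2\le2s^2H(X_k)$. Hence
$$\|\Delta_kd\|_\pi^2\le\|E_kd\|_\pi^2\le2^ks^2\Gamma .$$
As quadratic forms, $\mathrm{Id}+m\Lambda\ge(1+mw_{k-1})\Delta_k$. Therefore, in operator norm,
$$\|\Delta_kQ_m^{1/2}\|^2\le\frac1{1+mw_{k-1}}\le\frac1{2^ka\sqrt m}.$$
It follows that
$$\|\Delta_kQ_md\|_\pi\le\sum_{j=1}^K\|\Delta_kQ_m^{1/2}\|\,\|Q_m^{1/2}\Delta_j\|\,\|\Delta_jd\|_\pi\le\frac{Ks\sqrt\Gamma}{2^{k/2}a\sqrt m}.$$
Thus $f=m\Delta_kQ_md$ satisfies $2^k\Gamma\|f\|_\pi^2\le K^2ms^2L^2$. This is (b′), because $K\lesssim1$.

*Step 5: The term $mQ_m\hat d$.* Put
$$\theta_0(y,y')=\mathbb E\big[(Y-X)-(Y'-X')\mid Y=y,\,Y'=y'\big].$$
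This function is antisymmetric by exchangeability, and its coordinates are bounded by $4a$. Where $P(y,y')>0$, define $\theta$ by
$$P(y,y')\theta(y,y')=\tfrac12P_0(y,y')\theta_0(y,y')+\sum_{k<K}w_kE_k(y,y')(y-y').$$
Then $\hat d(y)=\sum_{y'}P(y,y')\theta(y,y')$. All the kernels are reversible, so $\theta$ is antisymmetric. By the Cauchy–Schwarz inequality, for each $y$ and each coordinate $i$,
$$\sum_{y'}P(y,y')\theta_i(y,y')^2\le8a^2+\sum_{k<K}w_k4^{1-k}=(8+4K)a^2=:\sigma^2 .$$

Fix $i$ and put $\zeta=mQ_m\hat d_i$. Let $\eta$ be a positive probability density with respect to $\pi$, and let $\rho=Q_m\eta$, which is another such density. By antisymmetry,
$$\langle\eta,\zeta\rangle_\pi=\frac m2\sum_{y,y'}\pi(y)P(y,y')\theta_i(y,y')\big(\rho(y)-\rho(y')\big).$$
Use the Cauchy–Schwarz inequality together with $(\alpha-\beta)^2\le\frac{\alpha+\beta}2(\alpha-\beta)\log\frac\alpha\beta$. Since $m\Lambda\rho=\eta-\rho$, we obtain
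$$\langle\eta,\zeta\rangle_\pi^2\le\frac{m^2\sigma^2}2\langle\Lambda\rho,\log\rho\rangle_\pi=\frac{m\sigma^2}2\langle\eta-\rho,\log\rho\rangle_\pi\le\frac{m\sigma^2}2\langle\eta,\log\eta\rangle_\pi .$$
The last step uses the nonnegativity of relative entropy twice. Taking $\eta$ proportional to $e^{\lambda\zeta}$ gives
$$\log\mathbb E_\pi e^{\lambda\zeta}=\lambda\langle\eta,\zeta\rangle_\pi-\langle\eta,\log\eta\rangle_\pi\le\lambda^2m\sigma^2/8\qquad(\lambda\in\mathbb R).$$

Now truncate each coordinate of $mQ_m\hat d$ at $\pm C\sigma\sqrt{m\log(en)}$. The truncated function satisfies (a′) with $k=K$. Since $m\sigma^2\le8+4K$, for $C$ large enough the remainder has squared $L_2(\pi)$ norm $\lesssim n^{-2}\le s^2$. It therefore satisfies (b′) with $k=K$. □

### C. Chaining

We finish with a self-bounding chaining argument, of the kind used for quadratic processes by Rudelson and Vershynin [14].

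*Proof of Theorem 3.1:* Let $\mathcal D$ be the set of powers of $2$ in $[1/(4n),1/2]$. Fix $a\in\mathcal D$ and put
$$L=\Gamma/a,\qquad\kappa(a)=\mathbb E\,|\{i:|u_i|>a\}|,\qquad W(a)=a\sqrt{\kappa(a)}+s\sqrt L .$$
Let $\phi:\mathbb R\to[-2a,2a]$ be $1$-Lipschitz and vanish on $[-2a,2a]$. We apply it to vectors coordinatewise. We claim that if $\xi$ is a $1$-subgaussian function of $A$, then

$$|\mathbb E\langle\xi,\phi(u)\rangle|\lesssim W(a)\sqrt L.\tag{3.2}$$

Let $0\le j\le j_*=\lceil\log_2n\rceil$. Apply Lemma 3.2 to the vectors of Lemma 3.3, with $\varepsilon=2^{-j}a/(2J)$ in case (a) and $\rho=2^{-j}s\sqrt L/J$ in case (b). Adding $Y$ to the resulting approximations gives a randomized function $u^{(j)}$ of $A$. By (2.1), $I(A;u^{(j)})\lesssim4^jL$. Moreover,
$$u-u^{(j)}=z+w,\qquad\|z\|_\infty\le2^{-j}a,\qquad\mathbb E\|w\|_2^2\le4^{-j}s^2L .$$
If $|u_i|\le a$, then $\phi(u_i)=\phi(u_i-z_i)=0$. Therefore
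$$|\phi(u_i)-\phi(u_i^{(j)})|\le2^{-j}a\,\mathbf 1_{\{|u_i|>a\}}+|w_i|,$$
and $\phi(u)-\phi(u^{(j)})$ has $L_2$ norm at most $2^{-j}W(a)$. The $L_2$ norm of $\phi(u)$ is at most $2W(a)$.

Use independent randomness for different $j$, and write
$$\phi(u)=\phi(u^{(0)})+\sum_{j=1}^{j_*}\big(\phi(u^{(j)})-\phi(u^{(j-1)})\big)+\big(\phi(u)-\phi(u^{(j_*)})\big).$$
For $0\le j\le j_*$, the $j$th term has $L_2$ norm at most $3\cdot2^{-j}W(a)$, and its mutual information with $\xi$ is $\lesssim4^jL$. By Lemma 2.3 it contributes $\lesssim W(a)\sqrt L$. By the Cauchy–Schwarz inequality, the final term contributes at most $\sqrt n\,2^{-j_*}W(a)\le W(a)$. This proves (3.2).

Next, we bound $\kappa$. Put $b(a)=a^3\kappa(a)/(s^2\Gamma)$, so that $W(a)=s\sqrt L\,(1+\sqrt{b(a)})$. Apply (3.2) to $\xi=u/s$ and
$$\phi(x)=\mathrm{sign}(x)\min\{(|x|-2a)_+,2a\}.$$
The product $x\phi(x)$ is nonnegative, and it is at least $8a^2$ when $|x|>4a$. Thus $a^2\kappa(4a)\lesssim s^2L(1+\sqrt{b(a)})$, that is,
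$$b(4a)\lesssim1+\sqrt{b(a)} .$$
The two smallest elements of $\mathcal D$ are at most $1/n$. For these, $b(a)\le1$, because $\kappa\le n$ and $s\ge1/n$. Consequently $B=\max_{\mathcal D}b$ satisfies $B\lesssim1+\sqrt B$, so $B\lesssim1$. The right-hand side of (3.2) is therefore $\lesssim s\Gamma/a$ for every $a\in\mathcal D$.

Finally, let $a_0=\min\mathcal D\le 1/(2n)$. For $|x|\le2$,
$$x^2=\min\{x^2,4a_0^2\}+\sum_{a\in\mathcal D}8a\,\phi_a(x),\qquad\phi_a(x)=\frac{\min\{x^2,16a^2\}-\min\{x^2,4a^2\}}{8a}.$$
Each $\phi_a$ is admissible in (3.2). Hence each of the $\lesssim1$ terms of the sum contributes $\lesssim s\Gamma$ to $|\mathbb E\sum_iM_iu_i^2|$. The first term contributes at most $4a_0^2n\le s$. □

## IV. Comparing the Averages

### A. The Upper Bound

We prove a statement which allows an arbitrary penalty inside the supremum.

**Theorem 4.1:** Let $T\subset[-1,1]^n$ be $\Gamma$-small, let $b:T\to\mathbb R$, and put $h(x)=\max_{t\in T}(\langle t,x\rangle+b(t))$. Then
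$$|\mathbb Eh(g)-\mathbb Eh(r)|\lesssim\Gamma .$$

The main step is to bound the total cost of all replacements of a single coordinate. As in [17] and [3], we use a soft maximum. Here it serves only to justify differentiation, and no estimate depends on its temperature.

**Lemma 4.2:** In the setting of Theorem 4.1, let $g^{(i)}$ be $g$ with its $i$th coordinate replaced by an independent sign. Then
$$\sum_{i=1}^n|\mathbb Eh(g)-\mathbb Eh(g^{(i)})|\lesssim\Gamma .$$

*Proof:* It suffices to prove the bound, uniformly in $\beta>0$, for
$$h(x)=\beta^{-1}\log\sum_{t\in T}e^{\beta(\langle t,x\rangle+b(t))},$$
since this converges uniformly to the maximum as $\beta\to\infty$. The weights $p_t(x)=e^{\beta(\langle t,x\rangle+b(t)-h(x))}$ satisfy

$$\nabla p_t=\beta\sum_{t'}p_tp_{t'}(t-t'),\qquad\partial_i^2h=\frac\beta2\sum_{t,t'}p_tp_{t'}(t_i-t_i')^2.\tag{4.1}$$

*Step 1: The cost as a correlation.* Let $\varphi$ be the standard Gaussian density, and define $\chi$ by
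$$\chi(y)\varphi(y)=\mathbb E(g_1-|y|)_+-\mathbb E(r_1-|y|)_+ .$$
For every $f$ with a bounded continuous second derivative, Taylor's formula gives
$$\mathbb Ef(g_1)-\mathbb Ef(r_1)=\mathbb E\,\chi(g_1)f''(g_1).$$
Taking $f(x)=x^2$ shows that $\mathbb E\chi(g_1)=0$. For $|y|\ge1$ we have $\chi(y)=\int_0^\infty ze^{-|y|z-z^2/2}\,dz$, so $\chi$ is bounded and Lipschitz on $\mathbb R$. Fix an absolute constant $c_0>0$ with $|c_0\chi|\le1/2$.

Let $\sigma_i\in\{-1,1\}$ be the sign of
$$\mathbb Eh(g)-\mathbb Eh(g^{(i)})=\mathbb E\,\chi(g_i)\partial_i^2h(g).$$
We generate $g$ as follows. Let $M_1,\dots,M_n$ be independent symmetric signs. Given $M$, let the $g_i$ be independent, with densities $(1+c_0\sigma_iM_i\chi)\varphi$. Then $g$ is standard Gaussian and $\mathbb E[M_i\mid g]=c_0\sigma_i\chi(g_i)$. Therefore

$$c_0\sum_i|\mathbb Eh(g)-\mathbb Eh(g^{(i)})|=\mathbb E\sum_iM_i\,\partial_i^2h(g).\tag{4.2}$$

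Integration by parts, conditionally on $M$, gives $\mathbb E[\nabla p_t(g)\mid M]=\mathbb E[\xi\,p_t(g)\mid M]$, where
$$\xi_i=g_i-\frac{c_0\sigma_iM_i\chi'(g_i)}{1+c_0\sigma_iM_i\chi(g_i)} .$$
The $\xi_i$ are independent and centered, and $|\xi_i|\le|g_i|+C$. Hence $\xi$ is $C_1$-subgaussian for an absolute constant $C_1\ge1$.

*Step 2: A reversible chain on $T$.* For each value of $M$, put $\pi_M(t)=\mathbb E[p_t(g)\mid M]>0$ and
$$\mathcal Lf(t)=\frac\beta{\pi_M(t)}\sum_{t'}\mathbb E[p_t(g)p_{t'}(g)\mid M]\,\big(f(t)-f(t')\big).$$
The operator $-\mathcal L$ generates a Markov chain which is reversible with respect to $\pi_M$. Let $\iota:T\to\mathbb R^n$ be the inclusion map. By (4.1),

$$\mathbb E[\partial_i^2h(g)\mid M]=\langle\iota_i,\mathcal L\iota_i\rangle_{\pi_M},\qquad\mathcal L\iota(t)=\frac{\mathbb E[\xi\,p_t(g)\mid M]}{\pi_M(t)}.\tag{4.3}$$

For $s>0$, the resolvent $\mathcal R_s=(\mathrm{Id}+s\mathcal L)^{-1}$ is a reversible Markov kernel. Given $M$, draw $(X,X')$ with probabilities $\pi_M(t)\mathcal R_s(t,t')$. This pair is exchangeable. With $A=(M,X)$,
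$$u_s:=\mathbb E[X-X'\mid A]=(\iota-\mathcal R_s\iota)(X)=s\,\mathcal R_s\mathcal L\iota(X).$$
By (4.3) and two applications of Jensen's inequality, $\mathbb Ee^{\langle\theta,u_s\rangle}\le\mathbb Ee^{s\langle\theta,\xi\rangle}$. Thus $u_s$ is $C_1s$-subgaussian.

*Step 3: Integration over $s$.* Every $\lambda\ge0$ satisfies
$$\lambda=\int_0^\infty\Big(\frac{s\lambda}{1+s\lambda}\Big)^2\frac{ds}{s^2}.$$
Applying this to the eigenvalues of $\mathcal L$ and using (4.3), we see that (4.2) equals
$$\int_0^\infty\mathbb E\sum_iM_iu_{s,i}^2\ \frac{ds}{s^2}.$$
Since $\mathbb E\|u_s\|_2^2\le\min\{C_1^2s^2n,\,4n\}$, the ranges $s<1/n$ and $s>n$ contribute at most $C_1^2+4$. By Theorem 3.1, the remaining range contributes $\lesssim\int_{1/n}^n\Gamma\,ds/s\lesssim\Gamma$. □

*Proof of Theorem 4.1:* For $J\subset\{1,\dots,n\}$, let $m(J)$ be the mean of $h$ at a vector of independent coordinates, Gaussian on $J$ and Rademacher elsewhere. Conditionally on the Rademacher coordinates, $h$ is a function of the same form on $\mathbb R^J$. Its index set is a coordinate projection of $T$, which is again $\Gamma$-small. Lemma 4.2 therefore gives
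$$\sum_{i\in J}|m(J)-m(J\setminus\{i\})|\lesssim\Gamma .$$
So every nonempty $J$ has an element whose removal changes $m$ by $\lesssim\Gamma/|J|$. Remove the coordinates one at a time and sum the harmonic series. □

*Proof of the upper bound in Theorem 1.1:* Fix $G\subset F$ and a sample, and let $T_0=\{\pm(f(\omega_i))_{i\le n}:f\in G\}$. Apply Theorem 2.1 to the restriction of $G$ to the sample. It gives $1\le\Gamma\lesssim\Gamma_n(F)$ such that $\log N(\varepsilon,T_0)\le\Gamma/\varepsilon$ for $1/n\le\varepsilon\le1$.

Form $T$ by choosing one point of $T_0$ in each ball of a minimal $(1/n)$-cover. Then $\log|T|\le\Gamma n$, so $T$ is $\Gamma$-small. Replacing $T_0$ by $T$ changes each unnormalized average by at most $2$. Now apply Theorem 4.1 with $b=0$. □

### B. The Lower Bound

The two averages differ on the vertices of a box, because $\mathbb E|r_1|\ne\mathbb E|g_1|$. Shattering functions may overshoot their thresholds by varying amounts, so we first extract a box by the counting argument of [1].

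*Proof of the lower bound in Theorem 1.1:* Fix $\varepsilon>0$ and put $d=\min\{n,\mathrm{fat}_\varepsilon(F)\}$. Since $D_n\ge0$, it is enough to show that

$$\sqrt n\,D_n(F)\ge c\,\varepsilon d/\log^2(en)-C.\tag{4.4}$$

We may assume that $d\ge1$ and $1/n\le\varepsilon\le1$. Take $2^d$ functions which $\varepsilon$-shatter $d$ points, and round their values at these points to the nearest multiple of $1/n$. There are $q=2n+1$ possible rounded values. Any two of the resulting vectors differ by at least $\varepsilon$ in some coordinate.

A *box* consists of a set $J$ of coordinates and, for each $i\in J$, two rounded values with $\alpha_i-\beta_i\ge\varepsilon$. A set $E$ of our vectors *contains* the box if every element of $\prod_{i\in J}\{\alpha_i,\beta_i\}$ is the restriction of a vector in $E$. The empty box is allowed.

We claim that if $|E|\ge(3dq^2)^j$, then $E$ contains at least $2^j$ boxes. This is clear for $j=0$. For $j\ge1$, form at least $|E|/3$ disjoint pairs. At least $(3dq^2)^{j-1}$ of them are separated at the same coordinate $i$ by the same values $\alpha,\beta$. By induction, each of the sets $\{t\in E:t_i=\alpha\}$ and $\{t\in E:t_i=\beta\}$ contains at least $2^{j-1}$ boxes. None of these boxes uses coordinate $i$, and each box common to the two sets yields a further box of $E$ by adjoining $i$. This proves the claim.

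There are at most $(1+dq^2)^k$ boxes with $|J|\le k$. Hence our $2^d$ vectors contain a box on $k\ge cd/\log^2(en)-1$ coordinates. If $k\le1$, then (4.4) is trivial.

Otherwise, form a sample by taking each of the first $k-1$ points of the box once and the last point $n-k+1$ times. Let $G$ consist of functions which realize all the patterns on the first $k-1$ points and have one fixed rounded value at the last. On this sample, the rounded functions form the set
$$\Big\{z+\sum_{i<k}\pm a_ie_i\Big\},\qquad z\in[-1,1]^n,\quad a_i\ge\varepsilon/2,$$
where $(e_i)$ is the standard basis. The supremum of $|\langle t,x\rangle|$ over this set is $|\langle z,x\rangle|+\sum_{i<k}a_i|x_i|$. Rounding changes each unnormalized average by at most $1/2$. By Theorem 2.5,
$$\sqrt n\,\big(R(G/\mu_n)-\ell(G/\mu_n)\big)\ge\big(1-\sqrt{2/\pi}\big)\frac{(k-1)\varepsilon}2-C,$$
which gives (4.4). □

## V. The Phase Transition

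**Corollary 5.1:** If $\mathrm{fat}_\varepsilon(F)\le\gamma\varepsilon^{-p}$ for all $\varepsilon>0$, where $\gamma\ge1$, then
$$D_n(F)\lesssim\begin{cases}\gamma\,n^{-1/2},&0<p\le1,\\ \gamma^{1/p}\,n^{1/2-1/p},&p>1.\end{cases}$$
Conversely, suppose that $p>1$, $\gamma>0$, and $\mathrm{fat}_\varepsilon(F)\ge\gamma\varepsilon^{-p}$ for all small $\varepsilon$. Then for all large $n$,
$$D_n(F)\ge c\,\gamma^{1/p}\,n^{1/2-1/p}/\log^2(en).$$

*Proof:* Only $\varepsilon\le1$ contributes to $\Gamma_n(F)$. In this range $\varepsilon\min\{n,\gamma\varepsilon^{-p}\}$ is at most $\gamma$ if $p\le1$, and at most $\gamma^{1/p}n^{1-1/p}$ if $p>1$. For the converse, take $\varepsilon=(\gamma/n)^{1/p}$. Both claims now follow from Theorem 1.1. □

The rate $n^{-1/2}$ for $p\le1$ cannot be improved in general. Take a single function with values $0$ and $1$, and a sample on which it equals $1$ exactly once. The two averages then differ by $(1-\sqrt{2/\pi})/\sqrt n$.

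**Remark 5.2:** The averages can be close even when the processes are far apart under every coupling. Let $n\ge2$ be a power of $2$, put $\delta=(\log_2n)^{-1/p}$, and let $F$ consist of the rows of an $n\times n$ Hadamard matrix multiplied by $\delta$. Then $\mathrm{fat}_\varepsilon(F)\le\varepsilon^{-p}$, while $\sup_{f\in F}|\langle f,x\rangle|\ge\delta\|x\|_2$. Since $|r_i-g_i|\ge\big||g_i|-1\big|$, every coupling of $r$ and $g$ satisfies
$$n^{-1/2}\,\mathbb E\sup_{f\in F}|\langle f,r-g\rangle|\ge c\,(\log_2 n)^{-1/p}.$$

Finally, we turn $D_n$ into a scale-sensitive parameter. In [11], $\mathrm{rav}_\varepsilon(F)$ is the supremum of those $n$ for which $\sup_{\mu_n}R(F/\mu_n)\ge\varepsilon\sqrt n$.

**Definition 5.3:** Let $\mathrm{gap}_\varepsilon(F)=\sup\{n:D_n(F)\ge\varepsilon\sqrt n\}$, with $\sup\emptyset=0$. Put
$$p_{\rm gap}=\limsup_{\varepsilon\to0}\frac{\log(1+\mathrm{gap}_\varepsilon(F))}{\log(1/\varepsilon)},$$
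and define $p_{\rm fat}$ and $p_{\rm rav}$ in the same way.

The results of [11] give $\max\{2,p_{\rm rav}\}=\max\{2,p_{\rm fat}\}$. The new parameter moves the threshold from $2$ to $1$.

**Corollary 5.4:** Every nonempty class of functions into $[-1,1]$ satisfies
$$\max\{1,p_{\rm gap}\}=\max\{1,p_{\rm fat}\}.$$

*Proof:* Suppose that $p>\max\{1,p_{\rm fat}\}$. Corollary 5.1 applies with some $\gamma$, so $D_n(F)\ge\varepsilon\sqrt n$ forces $\varepsilon\lesssim(\gamma/n)^{1/p}$. Hence $p_{\rm gap}\le p$.

Suppose instead that $p>\max\{1,p_{\rm gap}\}$. Then $D_n(F)\le2n^{1/2-1/p}$ for all large $n$, and Theorem 1.1 gives $\Gamma_n(F)\lesssim n^{1-1/p}$. For such $n$, the inequality $\mathrm{fat}_\varepsilon(F)\ge n$ forces $\varepsilon\lesssim n^{-1/p}$. Hence $p_{\rm fat}\le p$. □

## VI. Conclusion

For $p<2$, the Gaussian and Rademacher averages of a class are dominated by its coarse scales, which is why their growth rates carry no information about $p$. These contributions cancel in the difference. Up to logarithmic and lower-order terms, the largest difference over subclasses is already attained by a single shattered box.

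Two matters remain open. We have not determined the correct power of $\log n$ in Theorem 1.1, and we do not know whether any logarithm is needed in Corollary 5.1 for $1<p<2$. Also, our estimates concern expected suprema, with or without penalties. We have not proved the same rate for the Kolmogorov distance between the laws of the suprema.
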